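\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sx}{\mathsf x}
\newcommand{\sh}{\mathsf h}
\newcommand{\sm}{\mathsf m}
\newcommand{\sa}{\mathsf a}
\newcommand{\sg}{\mathsf g}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Nonlinear diffusion models generate spin glasses\\ up to the dynamical threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion generative models usually corrupt the data with a linear stochastic differential equation (SDE). For mean-field spin glasses, the resulting denoising problem can undergo a first-order phase transition well before the dynamical threshold $\beta_d$, which is the predicted limit of efficient sampling. In this paper we show that a nonlinear forward SDE reaches this threshold. For every mixed $p$-spin model on the cube or the sphere and every $\beta<\beta_d$, we give a forward process whose score has a closed form, up to an arbitrarily small integrated error per coordinate. The generative model runs for a time independent of the dimension $n$, and its output is within relative entropy $\varepsilon n$ of the Gibbs measure in both directions. Subexponentially many runs give a sample in total variation. The proof combines integration by parts with a trace identity for the first variation process that holds along all paths at once. It shows that the metastable states of the dynamics, however they were prepared, satisfy the Thouless--Anderson--Palmer equations.
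\end{abstract}

\section{Introduction}

A score-based generative model \cite{Song} turns data into noise with an SDE, and then runs that SDE backwards using the score $\nabla\log p_t$. The forward equation is almost always linear. Mirafzali, Proske, Gupta, Venturi and Marinescu \cite{MPGVM} used Malliavin calculus to express the score of a nonlinear SDE through its variation processes, in the expectation that nonlinear noising would yield better models. Some numerical comparisons are now available \cite{LN}. This raises the question of whether a nonlinear model, with a score that can actually be evaluated, can generate distributions that linear models have been unable to reach.

Mean-field spin glasses give this question a precise form. Their Gibbs measures are expected to be easy to sample below a dynamical inverse temperature $\beta_d$, and to shatter into exponentially many clusters above it when the transition is discontinuous \cite{KT,CHS}. Shattering, and the ensuing failure of stable algorithms, have been proved for pure models of large degree \cite{AMSshatter,EA}. The threshold $\beta_d$ is where a scalar equation
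\begin{equation}\label{eq:intro}
q=\Psi\big(t+\beta^2\xi'(q)\big)
\end{equation}
first has a positive solution with $t=0$; the notation is given in Section~\ref{sec:main}. Linear noising sweeps through all $t\ge0$, and its score is predicted to become intractable once \eqref{eq:intro} has several solutions for some $t$ \cite{GDKZ}. See \cite{BGKM} for related transitions in constraint satisfaction problems.

The rigorous results stop at or before this earlier point. El Alaoui, Montanari and Sellke \cite{AMS} sample on the cube in normalised Wasserstein distance at sufficiently high temperature. On the sphere, Huang, Montanari and Pham \cite{HMP} sample in total variation when $\beta^2\xi''(q)(1-q)^2<1$ for all $q\in[0,1)$. Huang, Mohanty, Rajaraman and Wu \cite{HMRW} show that annealed Langevin dynamics does so under the same condition. For the spherical $3$-spin model this condition reads $\beta^2<9/8$, whereas $\beta_d^2=4/3$. For the pure $p$-spin model on the cube, uniqueness in \eqref{eq:intro} fails at $\beta$ of order $p^{-1/2}$, whereas $\beta_d\sim\sqrt{2\log p/p}$.

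Here we cover the whole range $\beta<\beta_d$, for both the cube and the sphere. The forward process heats the data slowly in the energy landscape of the target. We prove that its score is asymptotically equal to its own drift, so that the generative process is an annealed Langevin diffusion. Accuracy is measured by relative entropy per coordinate, the quantity behind the usual likelihood benchmarks. In this sense the result also confirms the prediction that slow annealing stays in equilibrium down to the dynamical temperature. To our knowledge this was open even for the spherical $3$-spin model.

The result has three limitations. The guarantee is not a polynomial-time Wasserstein or total variation bound, as in \cite{AMS,HMP,HMRW} on their smaller ranges; we obtain total variation only at subexponential cost. The dimension-free running time comes from a compactness argument and is not explicit. Finally, we prove no new lower bound, either for linear models or above $\beta_d$.

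The main step is a description of all distributions that are nearly stationary for the Langevin dynamics. Physicists identify these with solutions of the Thouless--Anderson--Palmer (TAP) equations \cite{TAP,Biroli,BK}, and Theorem~\ref{thm:tap} proves that they do solve them. Several ingredients come from earlier work. Small Fisher information is used as a substitute for mixing in \cite{LMRRW}, and it was used to control the fluctuation--dissipation relation in \cite{CDK}. Our covariance formula is an approximate form of that of Helffer and Sj\"ostrand \cite{HS}. The trace identity is a version of the response equation of dynamical mean-field theory \cite{SZ,CHS}, which was established for spherical models with particular initial laws in \cite{BDG,DS}. To make it hold along every path we use concentration at speed $n^2$, as Subag \cite{Subag} did for a single Hessian. Sellke \cite{Sellke} applied such uniform Hessian bounds to Langevin dynamics at low temperature.

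Section~\ref{sec:main} defines the model and states the main theorem. Section~\ref{sec:var} treats the first variation process, and Section~\ref{sec:states} derives the TAP equations. The main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:tv} gives the consequence in total variation.

\section{Problem statement and main result}\label{sec:main}

On $\R^n$ we write $\langle x,y\rangle_n=\langle x,y\rangle/n$, $|x|_n=|x|/\sqrt n$ and $\tr_n=n^{-1}\tr$. The operator norm is $\|\cdot\|$, and scalar functions act on vectors coordinatewise. Fix a nonzero polynomial $\xi(q)=\sum_{p=2}^{\bar p}c_p^2q^p$ and put
\[
H(x)=\sum_{p=2}^{\bar p}c_p\,n^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle,
\qquad\text{so that}\qquad \mathbf E\,H(x)H(y)=n\,\xi(\langle x,y\rangle_n).
\]
The tensors $G^{(p)}$ have independent standard Gaussian entries and are called the disorder. The symbol $\mathbf E$ averages over the disorder; in expectations $\E$ it is fixed. The data distribution is the Gibbs measure
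\[
\mu^\circ(dx)\propto e^{\beta H(x)}\pi^\circ(dx),
\]
where $\pi^\circ$ is uniform on the cube $\{\pm1\}^n$ or on the sphere $\{|x|_n=1\}$.

For $\sigma\in[0,1]$ let $\alpha=\sqrt{1-\sigma^2}$, and let $\pi_\sigma$ be the law of $\alpha\mathsf s+\sigma\sg$, where $\mathsf s$ is a uniform sign and $\sg$ an independent standard Gaussian. For $\gamma\ge0$, the probability measure proportional to $e^{ax-\gamma x^2/2}\pi_\sigma(dx)$ has mean
\begin{equation}\label{eq:f}
f_\sigma(a,\gamma)=\frac1{1+\sigma^2\gamma}\Big(\sigma^2a+\alpha\tanh\frac{\alpha a}{1+\sigma^2\gamma}\Big).
\end{equation}
This is odd in $a$, and $0\le\partial_af_\sigma\le1$. With $\sx\sim\pi_\sigma$ independent of $\sg$, set $\Psi_\sigma(\gamma)=\E f_\sigma(\gamma\sx+\sqrt\gamma\,\sg,\gamma)^2$. The \emph{dynamical threshold} is
\[
\beta_d=\inf\{\beta>0:\ q=\Psi(\beta^2\xi'(q))\text{ for some }q\in(0,1]\},
\]
where $\Psi(\gamma)=\Psi_0(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma\,\sg)$ on the cube and $\Psi(\gamma)=\Psi_1(\gamma)=\gamma/(1+\gamma)$ on the sphere.

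We now define the diffusion model. We take $\sigma=1$ for the sphere and a small $\sigma>0$ for the cube. The reference law is $\pi=\pi_\sigma^{\otimes n}$. Writing $\pi_\sigma(dx)=e^{-U(x)}dx$, we have
\[
U'(x)=\sigma^{-2}\big(x-\alpha\tanh(\alpha x/\sigma^2)\big).
\]
The rounding map is $\rho(x)=\operatorname{sign}x$ for the cube and $\rho(x)=x/|x|_n$ for the sphere. The data are lifted to $\R^n$ by
\[
p_0(dx)\propto e^{\beta H(\rho(x))}\pi(dx).
\]
Thus a data point is given independent random moduli, or an independent random radius, and $\rho$ maps $p_0$ back to $\mu^\circ$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $\theta\in[0,\beta]$ let
\[
V_\theta(x)=\theta\,\chi(|x|_n^2)H(x)-\frac{n\theta^2}2\,\chi(|x|_n^2)^2\,\xi(|x|_n^2),
\qquad b_\theta(x)=-U'(x)+\nabla V_\theta(x).
\]
Then $\mathbf Ee^{V_\theta(x)}=1$ for every $x$, and $b_\theta$ is the score of the probability measure $\mu_\theta\propto e^{V_\theta}\pi$. The \emph{forward process} is
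\begin{equation}\label{eq:fwd}
dX_t=b_{\theta_t}(X_t)\,dt+\sqrt2\,dB_t,\qquad\theta_t=\beta(1-t/T),\qquad X_0\sim p_0,
\end{equation}
and $p_t$ denotes its law or density at time $t$. Its time reversal has drift $-b_{\theta_t}+2\nabla\log p_t$. Replacing the score by $b_{\theta_t}$, and $p_T$ by $\pi$, gives the \emph{generative process}
\begin{equation}\label{eq:rev}
d\widehat X_t=b_{\beta t/T}(\widehat X_t)\,dt+\sqrt2\,d\widehat B_t,\qquad\widehat X_0\sim\pi.
\end{equation}
Let $\widehat\mu^\circ$ be the law of the output $\rho(\widehat X_T)$.

\begin{theorem}[Closed-form score and generation below the dynamical threshold]\label{thm:main}
Let $0<\beta<\beta_d$ and $\varepsilon>0$. There are $\sigma\in(0,1]$, equal to $1$ for the sphere, and $T_0<\infty$, both independent of $n$, such that for every $T\ge T_0$ the following hold with probability tending to one as $n\to\infty$:
\begin{gather}
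\int_0^T\E\,\big|\nabla\log p_t(X_t)-b_{\theta_t}(X_t)\big|^2dt+\KL(p_T\|\pi)\le\varepsilon n,\label{eq:score}\\
\KL(\mu^\circ\|\widehat\mu^\circ)+\KL(\widehat\mu^\circ\|\mu^\circ)\le\varepsilon n.\label{eq:kl}
\end{gather}
\end{theorem}

The error in \eqref{eq:score} is integrated over $[0,T]$, not averaged. An averaged error of order $n/T$ holds at every temperature and says nothing about the output. The difficulty is to show that the process, which is nearly stationary at most times, is nearly stationary in the right state.

\section{Variation processes}\label{sec:var}

In this section and the next, $\sigma\in(0,1]$ is fixed and no relation between $\beta$ and $\beta_d$ is assumed. Constants $K$ never depend on $n$ or on $\theta\in[0,\beta]$. Our first lemma says that the Hessians of $H$ behave like a semicircular family, even at points that depend on the disorder.

\begin{lemma}[Uniform loop equations]\label{lem:free}
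There are $\varepsilon_n\to0$, $k_n\to\infty$ and events $\mathcal G_n$, of probability tending to one, on which the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $x$ and $0\le k\le3$, $\|\nabla^kH(x)\|\le Kn^{1-k/2}(1+|x|_n)^{\bar p}$. Also $\|\nabla^2H(0)\|\le2\sqrt{\xi''(0)}+\varepsilon_n$.
\item Let $k\le k_n$ and $J\subset\{1,\dots,k\}$. For $j\in J\cup\{0\}$ let $W_j=\nabla^2H(y_j)$ with $|y_j|_n\le3$. Let the other $W_j$ be diagonal matrices of norm at most one. Then
\begin{equation}\label{eq:loop}
\Big|\tr_n(W_0\cdots W_k)-\sum_{j\in J}\xi''(\langle y_0,y_j\rangle_n)\tr_n(W_1\cdots W_{j-1})\tr_n(W_{j+1}\cdots W_k)\Big|\le\varepsilon_n.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
A net argument bounds the norm of each multilinear form $G^{(p)}$ by $K\sqrt n$ with probability tending to one. The matrix $\nabla^2H(0)$ is $\sqrt{\xi''(0)}$ times a GOE matrix with off-diagonal variance $1/n$. This gives (i).

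For (ii), fix $k$, $J$, $\delta>0$, the points and the diagonal matrices. Let $\Pi$ project onto the orthogonal complement of the points. Differentiating the covariance of $H$ shows that the matrices $\Pi\nabla^2H(y_j)\Pi$ have the joint law of $\Pi S_j\Pi$, where the $S_j$ are linear combinations of independent GOE matrices with
\[
\mathbf E\,(S_j)_{ab}(S_l)_{cd}=n^{-1}\xi''(\langle y_j,y_l\rangle_n)(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}).
\]
For matrices of bounded norm, inserting or removing $\Pi$ changes each normalised trace by $O(1/n)$.

Let $\mathcal D$ be the difference in \eqref{eq:loop}, evaluated with the matrices $\Pi S_j\Pi$. We use Voiculescu's theorem \cite[Section~5.4]{AGZ}: independent GOE matrices and bounded deterministic diagonal matrices with a limiting joint distribution converge, in all normalised traces, to a free semicircular family and a family free from it. That limit satisfies \eqref{eq:loop} with zero error. Passing to subsequences of parameters, we see that $\mathcal D\to0$ in probability, uniformly in the parameters.

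On the set where all $\|\Pi S_j\Pi\|\le K$, the function $\mathcal D$ is $K'/n$-Lipschitz in the underlying standard Gaussians. This set has probability tending to one if $K$ is large. Extend $\mathcal D$ from it with the same Lipschitz constant. The median of the extension tends to zero. By Gaussian concentration, the probability that (i) holds and the left side of \eqref{eq:loop} exceeds $\delta$ is at most $2e^{-cn^2}$ for large $n$.

Under (i), that left side is Lipschitz in the points for $|\cdot|_n$ and in the diagonal matrices for $\|\cdot\|$, with a constant independent of $n$. A $\delta$-net of the parameters has $e^{O(n)}$ elements. A union bound proves (ii) for fixed $k$, with error $K\delta$. Now let $k\to\infty$ and $\delta\to0$ slowly.
\end{proof}

From now on the disorder lies in $\mathcal G_n$. Consider the dynamics at constant $\theta$,
\[
dX_t=b(X_t)\,dt+\sqrt2\,dB_t,\qquad b=b_\theta,
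\]
with generator $L=\Delta+b\cdot\nabla$ and semigroup $P_t$. It is reversible for $\mu_\theta$. Its first variation process is defined by
\[
\partial_tY_{t,s}=\nabla b(X_t)Y_{t,s},\qquad Y_{s,s}=\mathrm{Id},\qquad Y_t=Y_{t,0},
\]
and its Malliavin derivative is $D_sX_t=\sqrt2\,Y_{t,s}$. Lemma~\ref{lem:free}(i) gives
\[
|b(x)+x/\sigma^2|_n\le K,\qquad\|\nabla b\|\le K,\qquad\|\nabla b(x)-\nabla b(y)\|_{\rm HS}\le K|x-y|.
\]
Hence
\begin{equation}\label{eq:basic}
\|Y_{t,s}\|\le e^{K(t-s)},\qquad\sup_{t\ge0}\E_x|X_t|_n^k\le K_k(1+|x|_n^k).
\end{equation}
By Duhamel's formula, $\tr_nY_t$ is a Lipschitz function of the path for the norm $\sup_{s\le t}|\cdot|_n$, with a constant independent of $n$. The Poincar\'e inequality on Wiener space therefore yields
\begin{equation}\label{eq:conc}
\operatorname{Var}_x(\tr_nY_t)\le K_t/n,\qquad\operatorname{Var}_x\langle u,X_t\rangle_n\le K_t|u|_n^2/n.
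\end{equation}

The loop equations pass to the first variation process as follows.

\begin{lemma}[Trace identity for the first variation process]\label{lem:trace}
Put $\bar X_s=X_s\one\{|X_s|_n^2<2\}$, and let $\ell$ be the Lebesgue measure of $\{s\le t:|X_s|_n^2\ge2\}$. Let $|y|_n,|y'|_n\le3$, let $\Lambda,\Lambda'$ be diagonal matrices of bounded norm, and put $N=\Lambda+\nabla^2H(y')\Lambda'$. Then
\begin{align*}
\tr_n\big(\nabla^2H(y)Y_tN\big)
&=\theta\int_0^t\xi''(\langle y,\bar X_s\rangle_n)\,\tr_n(Y_{t,s})\,\tr_n(Y_sN)\,ds\\
&\quad+\xi''(\langle y,y'\rangle_n)\,\tr_n(Y_t)\,\tr_n(\Lambda')+O(\ell)+o(1),
\end{align*}
uniformly in the path and in $y,y',\Lambda,\Lambda'$, and locally uniformly in $t$.
\end{lemma}

\begin{proof}
On $\{|x|_n^2<2\}$, the matrix $\nabla b(x)$ differs by a bounded matrix of rank one from
\[
M(x)=\theta\nabla^2H(x)-\operatorname{diag}U''(x)-\theta^2\xi'(|x|_n^2)\,\mathrm{Id}.
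\]
By Duhamel's formula, $Y_{t,s}$ differs by $O(1+n\ell)$ in trace norm from
\[
\widetilde Y_{t,s}=\sum_{k\ge0}\int_{t>s_1>\dots>s_k>s}M(\bar X_{s_1})\cdots M(\bar X_{s_k})\,ds_1\cdots ds_k.
\]
So it suffices to treat $\widetilde Y$. Expand each factor and apply \eqref{eq:loop} with $W_0=\nabla^2H(y)$. When $W_0$ is paired with a Hessian at time $s$, the words on the two sides of that Hessian sum to $\widetilde Y_{t,s}$ and $\widetilde Y_sN$. This gives the integral. Pairing with the Hessian in $N$ gives the second term. The error from the terms of order $k$ tends to zero uniformly and is at most $K(k+1)(Kt)^k/k!$, so the errors can be summed.
\end{proof}

\section{Integration by parts and metastable states}\label{sec:states}

For a probability measure $\nu$, let $v=\nabla\log(d\nu/d\mu_\theta)$, and let $I_\theta(\nu)=\nu(|v|^2)$ be the relative Fisher information. A \emph{state} is a sequence of disorders in $\mathcal G_n$, parameters $\theta_n\to\theta$ and probability measures $\nu=\nu_n$, indexed by infinitely many $n$, such that
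\[
I_{\theta_n}(\nu_n)=o(n),\qquad\sup_n\nu_n(|x|_n^k)<\infty\quad\text{for every }k.
\]
We suppress the index $n$. Nothing is assumed about how $\nu$ depends on the disorder.

A sequence of locally Lipschitz functions $g$ is \emph{slow} if $|g|+\sqrt n\,|\nabla g|\le K(1+|x|_n)^K$. A sequence of maps $\Phi:\R^n\to\R^n$, smooth with derivatives of polynomial growth, is \emph{regular} if $|\Phi|_n+\|\nabla\Phi\|\le K(1+|x|_n)^K$. Here $\nabla\Phi$ is the Jacobian. By \eqref{eq:basic}, $P_t$ preserves both classes. The identity map, written $x$, and the local field $h=\theta\nabla H$ are regular. The functions
\[
c_t(x)=\langle x,\E_xX_t\rangle_n,\qquad r_t(x)=\E_x\tr_nY_t
\]
are slow. The next lemma shows that a state behaves, for such observables, like a reversible measure.

\begin{lemma}[Approximate reversibility]\label{lem:rev}
Let $\nu$ be a state, let $\Phi,\Theta$ be regular and let $g$ be slow. Locally uniformly in $s,t\ge0$,
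\begin{align}
\nu\langle\Phi,\Theta-P_t\Theta\rangle_n&=\int_0^t\E_\nu\tr_n\big(\nabla\Theta(X_r)\,Y_r\,\nabla\Phi(X_0)^\top\big)\,dr+o(1),\label{eq:hs}\\
\nu\langle P_s\Phi,P_t\Theta\rangle_n&=\nu\langle\Phi,P_{s+t}\Theta\rangle_n+o(1),\label{eq:sym}\\
\E_\nu\big(g(X_t)-g(X_0)\big)^2&=o(1).\label{eq:slow}
\end{align}
Along a subsequence, $\nu\langle\Phi,P_t\Phi\rangle_n$ converges locally uniformly to a nonnegative, nonincreasing function $C_\Phi(t)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\nu(g_1Lg_2)=-\nu(\nabla g_1\cdot\nabla g_2)-\nu(g_1\,v\cdot\nabla g_2)$. Summing over coordinates and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ibp}
\nu\langle\Phi,L\Theta\rangle_n+\nu\tr_n(\nabla\Theta\,\nabla\Phi^\top)=-\nu\langle\Phi,\nabla\Theta\,v\rangle_n=O\big(\sqrt{I_\theta(\nu)/n}\big).
\end{equation}
Apply this to $P_r\Theta$, whose Jacobian is $\E_x[\nabla\Theta(X_r)Y_r]$, and integrate in $r$ to get \eqref{eq:hs}. The trace in \eqref{eq:ibp} is symmetric in $\Phi$ and $\Theta$. Hence $\partial_r\,\nu\langle P_r\Phi,P_{s+t-r}\Theta\rangle_n=o(1)$, which gives \eqref{eq:sym}.

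After mollification we may assume that $g$ is smooth. The left side of \eqref{eq:slow} then equals
\[
\int_0^t\nu\big(LP_r(g^2)-2g\,LP_rg\big)\,dr=O\big(\sqrt{I_\theta(\nu)/n}+1/n\big).
\]

Finally, \eqref{eq:hs} gives asymptotic equicontinuity, so a continuous subsequential limit $C_\Phi$ exists. It is bounded by \eqref{eq:basic}. By \eqref{eq:sym}, $C_\Phi(2t)\ge0$ and $2C_\Phi(s+t)\le C_\Phi(2s)+C_\Phi(2t)$. A bounded convex function on $[0,\infty)$ is nonincreasing.
\end{proof}

We call a state \emph{pure} if it has the following two properties.
\begin{enumerate}[label=(P\arabic*)]
\item For every $t\ge0$, the functions $c_t$ and $r_t$ converge in $\nu$-probability to constants $C(t)$ and $R(t)$.
\item For $\Theta=x$ and $\Theta=h$, $\ \lim_{t\to\infty}\limsup_n\nu\big(|P_t\Theta-\nu(\Theta)|_n^2\big)=0$.
\end{enumerate}
A pure state can be extracted from any state by running the dynamics from one typical point.

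\begin{lemma}[Extraction of a pure state]\label{lem:pure}
Let $\nu$ be a state, and let $S_n\subset\{|x|_n^2\le2\}$ satisfy $\liminf\nu(S_n)>0$. Fix countably many slow functions $g_k$. Along a subsequence there are points $z_n\in S_n$ and a pure state $\nu'$, with the same disorders and parameters, such that every $g_k$ converges in $\nu'$-probability to $\lim_ng_k(z_n)$.
\end{lemma}

\begin{proof}
Add $c_t$ and $r_t$, for rational $t$, to the list $(g_k)$. For $\tau\ge1$ put
\[
\nu^{z,\tau}=\frac1\tau\int_\tau^{2\tau}P_t(z,\cdot)\,dt.
\]
Let $|z|_n^2\le2$. By Girsanov's theorem, the relative entropy of $P_1(z,\cdot)$ with respect to $\mathcal N(z,2\,\mathrm{Id})$ is at most $Kn$. The log-density of this Gaussian with respect to $\mu_\theta$ is at most $K(n+|x|^2)$. Hence
\[
\int_1^\infty I_\theta(P_t(z,\cdot))\,dt\le\KL(P_1(z,\cdot)\|\mu_\theta)\le Kn.
\]
Convexity of the Fisher information gives $I_\theta(\nu^{z,\tau})\le Kn/\tau$. With \eqref{eq:basic}, this shows that $\nu^{z_n,\tau_n}$ is a state whenever $z_n\in S_n$ and $\tau_n\to\infty$.

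Pass to a subsequence along which $C_x$ and $C_h$ exist for $\nu$. Choose $t_k\to\infty$ such that $\sum_{\Theta\in\{x,h\}}[C_\Theta(2t_k)-C_\Theta(\infty)]<4^{-k}$. Define
\[
A_k(z)=\nu^{z,\tau}\big((g_k-g_k(z))^2\big),\qquad
A_k'(z)=\sum_{\Theta\in\{x,h\}}\nu^{z,\tau}\big(|P_{t_k}\Theta-\nu^{z,\tau}(\Theta)|_n^2\big).
\]
For fixed $\tau$, \eqref{eq:slow} gives $\nu(A_k)\to0$. Expand the square in $A'_k$, apply \eqref{eq:slow} to $|P_{t_k}\Theta|_n^2$, and use \eqref{eq:sym}. This gives
\[
\nu(A_k')\to\sum_\Theta\Big[C_\Theta(2t_k)+\frac1{\tau^2}\iint_{[\tau,2\tau]^2}\big(C_\Theta(s+t)-2C_\Theta(s+t+t_k)\big)\,ds\,dt\Big],
\]
and the right side is less than $4^{-k}$ for large $\tau$.

We can therefore choose $\tau_n,j_n\to\infty$ so slowly that $\nu(A_k)\le4^{-j_n}$ and $\nu(A_k')\le4^{-k}$ for all $k\le j_n$. The function $\sum_{k\le j_n}(2^{j_n}A_k+2^kA_k')$ has $\nu$-mean at most $2$, so it is at most $2/\nu(S_n)$ at some $z_n\in S_n$. Put $\nu'=\nu^{z_n,\tau_n}$, and pass to a subsequence along which every $g_k(z_n)$ converges.

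The assertion about the $g_k$ follows, and with it (P1) for rational $t$. It extends to all $t$ because $\partial_tc_t$ and $\partial_tr_t$ are bounded, uniformly in $n$, when $t$ and $|x|_n$ are bounded. Property (P2) holds along the times $t_k$. Apply Lemma~\ref{lem:rev} to the state $\nu'$ and to $\Phi=\Theta-\nu'(\Theta)$. Along a further subsequence the inner limit in (P2) equals $C_\Phi(2t)$, which is nonincreasing. This proves (P2).
\end{proof}

For a pure state we write
\begin{gather*}
m=\nu(x),\qquad Q=C(0),\qquad q=C(\infty),\\
\gamma=\theta^2\xi'(q),\qquad\Gamma=\theta^2\xi'(Q)-\gamma,\qquad a=\nu(h)-\Gamma m.
\end{gather*}
Here $C=C_x$ is nonnegative and nonincreasing, and $|m|_n^2\to q$ by (P2). The following theorem describes these states. Parts (ii) and (iv) together are the TAP equations.

\begin{theorem}[Pure states satisfy the TAP equations]\label{thm:tap}
Let $\nu$ be a pure state with $Q<2$. Then the following hold.
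\begin{enumerate}[label=(\roman*)]
\item $n^{-1}[\nu(H)-H(m)]\to\theta\,[\xi(Q)-\xi(q)-(Q-q)\xi'(q)]$.
\item $\big|a-\theta\nabla H(m)+\theta^2(Q-q)\xi''(q)\,m\big|_n\to0$.
\item Let $(\sx,\sh,\sm,\sa)$ be a subsequential limit in law of $(x_i,h_i(x),m_i,a_i)$, where $x\sim\nu$ and $i$ is an independent uniform index. Then
\[
\sh=\sa+\Gamma\sx+\sqrt\Gamma\,\sg,
\]
with $\sg$ standard Gaussian and independent of $(\sx,\sm,\sa)$. Moreover $\sm=\E[\sx\mid\sm,\sa]=f_\sigma(\sa,\gamma)$.
\item $|m-f_\sigma(a,\gamma)|_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: overlaps and responses.} Start $X$ from $\nu$. We claim that, for $s\le t$ and deterministic vectors $u$ with $|u|_n$ bounded,
\begin{equation}\label{eq:self}
\langle X_s,X_t\rangle_n\to C(t-s),\qquad\tr_nY_{t,s}\to R(t-s),\qquad\langle u,X_t-m\rangle_n\to0
\end{equation}
in probability. By the Markov property and \eqref{eq:conc}, the first two quantities are asymptotic to $c_{t-s}(X_s)$ and $r_{t-s}(X_s)$. Now apply \eqref{eq:slow} and (P1). For the third, let $g=\langle u,x-m\rangle_n$. By \eqref{eq:slow}, $\nu((g-P_rg)^2)\to0$ for every $r$. By (P2), $\limsup_n\nu((P_rg)^2)\to0$ as $r\to\infty$. So $\nu(g^2)\to0$, and \eqref{eq:slow} carries this to time $t$.

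In particular $|X_s|_n^2\to Q<2$, so $\E_\nu\ell\to0$ in Lemma~\ref{lem:trace}. The normalised traces below have bounded moments, locally uniformly in time. We may therefore substitute \eqref{eq:self} under expectations and integrals over bounded intervals.

Taking $\Phi=\Theta=x$ in \eqref{eq:hs} gives $Q-C(t)=\int_0^tR$. Since $R$ is continuous,
\begin{equation}\label{eq:fdt}
R=-C'\ge0,\qquad\int_0^\infty R(t)\,dt=Q-q.
\end{equation}

\emph{Step 2: proof of (i) and (ii).} Let $|u|_n\le1$ and $\langle u,m\rangle_n\to\omega$. Put
\[
y_\lambda(x)=m+u+\lambda(x-m),\qquad\Phi(x)=\int_0^1\nabla H(y_\lambda(x))\,d\lambda.
\]
Then $\langle\Phi,x-m\rangle=H(x+u)-H(m+u)$ and $\nabla\Phi=\int_0^1\lambda\nabla^2H(y_\lambda)\,d\lambda$. Lemma~\ref{lem:trace} with $N=\mathrm{Id}$, together with \eqref{eq:self}, gives
\[
\E_\nu\tr_n\big(\nabla^2H(y_\lambda(X_0))Y_t\big)\to\theta\int_0^t\xi''\big(q+\omega+\lambda(C(s)-q)\big)R(s)R(t-s)\,ds.
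\]
Insert this in \eqref{eq:hs} with $\Theta=x$. Let $n\to\infty$ and then $t\to\infty$, using (P2) on the left and \eqref{eq:fdt} on the right. We obtain
\begin{align}
\frac{\nu(H(\cdot+u))-H(m+u)}n&\to\theta(Q-q)\int_0^1\lambda\int_q^Q\xi''\big(q+\omega+\lambda(c-q)\big)\,dc\,d\lambda\notag\\
&=\theta\big[\xi(Q+\omega)-\xi(q+\omega)-(Q-q)\xi'(q+\omega)\big].\label{eq:energy}
\end{align}
The case $u=0$ is (i). Next replace $u$ by $\delta u$, subtract (i), multiply by $\theta/\delta$ and let $\delta\to0$. The Taylor remainders are uniform in $n$ by Lemma~\ref{lem:free}(i). The result is
\[
\big\langle u,\ \nu(h)-\theta\nabla H(m)-[\Gamma-\theta^2(Q-q)\xi''(q)]\,m\big\rangle_n\to0.
\]
Every sequence $u$ in the unit ball of $|\cdot|_n$ has a subsequence to which this applies, so (ii) follows.

\emph{Step 3: proof of (iii).} Let $\varphi\in C_c^\infty(\R^4)$ and $\Phi_i(x)=\varphi(x_i,h_i(x),m_i,a_i)$. This map is regular, and
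\[
N:=\nabla\Phi(X_0)^\top=\Lambda_1+\theta\nabla^2H(X_0)\Lambda_2,
\]
where $\Lambda_j$ is diagonal with entries $\partial_j\varphi$. By \eqref{eq:hs},
\[
J_n(t):=\nu\langle\Phi,x-P_tx\rangle_n=\int_0^t\E_\nu\tr_n(Y_sN)\,ds+o(1).
\]
Put $\Sigma(t)=\theta^2\xi''(C(t))R(t)$. By \eqref{eq:fdt}, $\Sigma\ge0$ and $\int_0^\infty\Sigma=\Gamma$. Lemma~\ref{lem:trace} with $y=X_t$ and $y'=X_0$ gives
\[
\E_\nu\tr_n\big(\nabla h(X_t)Y_tN\big)=\int_0^t\Sigma(t-s)\,\E_\nu\tr_n(Y_sN)\,ds+\Sigma(t)\,\E_\nu\tr_n\Lambda_2+o(1).
\]
Integrating, and using \eqref{eq:hs} with $\Theta=h$, we find
\[
\nu\langle\Phi,h-P_th\rangle_n=\int_0^t\Sigma(s)\big[J_n(t-s)+\E_\nu\tr_n\Lambda_2\big]\,ds+o(1).
\]
The functions $J_n$ are bounded uniformly in $n$ and $t$. Let $n\to\infty$ and then $t\to\infty$. By (P2) and dominated convergence,
\[
\nu\langle\Phi,h-\nu(h)\rangle_n-\Gamma\,\nu\langle\Phi,x-m\rangle_n-\Gamma\,\E_\nu\tr_n\Lambda_2\to0.
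\]
That is, $\E[\varphi\cdot(\sh-\sa-\Gamma\sx)]=\Gamma\,\E\,\partial_2\varphi$. This is Stein's characterisation of the Gaussian law, conditionally on $(\sx,\sm,\sa)$. It proves the first assertion.

Since $|x|_n^2\to Q<2$, we have
\begin{equation}\label{eq:drift}
\nu\big(|b+U'(x)-h+\theta^2\xi'(Q)\,x|_n^2\big)\to0.
\end{equation}
Use \eqref{eq:ibp} with $\Theta=x$ and $\Phi_i=\varphi(x_i,m_i,a_i)$, where now $\varphi\in C_c^\infty(\R^3)$. The coordinates have bounded second moments, so we may pass to the limit. As $\E[\sh\mid\sx,\sm,\sa]=\sa+\Gamma\sx$, we get
\[
\E\big[\varphi\cdot(\sa-\gamma\sx-U'(\sx))+\partial_1\varphi\big]=0.
\]
Thus the law of $\sx$ given $(\sm,\sa)$ is proportional to $e^{\sa x-\gamma x^2/2}\pi_\sigma(dx)$, and its mean is $f_\sigma(\sa,\gamma)$. This mean also equals $\sm$, because $\nu(x_i)=m_i$ for every $i$.

\emph{Step 4: proof of (iv).} Taking constant $\Phi$ in \eqref{eq:ibp} gives $|\nu(b)|_n\to0$. By \eqref{eq:drift}, $|a-\gamma m-\nu(U'(x))|_n\to0$. Both $U'(x)-x/\sigma^2$ and $f_\sigma(a,\gamma)-\sigma^2a/(1+\sigma^2\gamma)$ are bounded functions. So $m-f_\sigma(a,\gamma)$ is a vector with uniformly bounded entries plus a vector tending to zero in $|\cdot|_n$. By (iii), its empirical distribution tends to the point mass at zero. This proves (iv).
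\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We now assume $\beta<\beta_d$. Other metastable states may well exist in this range. We show that none of them is close to equilibrium, and then that a slow change of temperature cannot reach them. The constants $\eta,c,K_0,K_1,\dots$ in this section do not depend on $\sigma$.

\subsection{Useful lemmas}

We first record two consequences of $\beta<\beta_d$. We have
\[
\frac\gamma{1+\gamma}\le\Psi_\sigma(\gamma)\le\min(1,\gamma+\gamma^2).
\]
The lower bound compares the conditional mean with the best linear estimator, and the upper bound uses Jensen's inequality and $|f_\sigma(a,\gamma)|\le|a|$. If $\theta^2\xi''(0)>1$, the intermediate value theorem gives a positive solution of $q=\Psi_\sigma(\theta^2\xi'(q))$. Hence
\[
\varkappa:=\beta\sqrt{\xi''(0)}<1.
\]
The upper bound now excludes small positive solutions, uniformly in $\sigma$ and $\theta\le\beta$. Let $\mathcal S=\{1\}$ for the sphere and $\mathcal S=[0,\sigma_0]$ for the cube. By joint continuity and compactness, if $\sigma_0>0$ is small enough then
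\begin{equation}\label{eq:nofix}
q\ne\Psi_\sigma(\theta^2\xi'(q))\qquad\text{for all }q\in(0,1],\ \theta\in[0,\beta],\ \sigma\in\mathcal S.
\end{equation}
From now on $\sigma\in\mathcal S\setminus\{0\}$. With $W_1$ the Wasserstein distance on $\R^2$, define
\begin{align*}
e_\theta(x)&=n^{-1}\partial_\theta V_\theta(x),\\
d_\theta(x)&=\big||x|_n^2-1\big|+W_1\Big(\frac1n\sum_i\delta_{(x_i,\,\partial_iV_\theta(x))},\ \pi_\sigma\otimes\mathcal N(0,\theta^2\xi'(1))\Big).
\end{align*}
Both are slow, and $|e_\theta|\le K_0$ on $\mathcal G_n$. The first measures the work done when $\theta$ changes. The second measures the distance from equilibrium.

\begin{lemma}[Isolation of equilibrium]\label{lem:iso}
There is $\eta\in(0,1/2)$ with the following property. If $\nu$ is a pure state under which $d_\theta$ converges in probability to a number $d\le\eta$, then $q=0$ and $\nu(e_\theta)\to0$.
\end{lemma}

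\begin{proof}
We have $|Q-1|\le d$, so Theorem~\ref{thm:tap} applies. We first exclude small positive $q$. Put $\varkappa_\theta=\theta\sqrt{\xi''(0)}\le\varkappa$. Since $af_\sigma(a,\gamma)\ge f_\sigma(a,\gamma)^2$ for every real $a$, parts (iv) and (ii) of the theorem and Lemma~\ref{lem:free}(i) give
\[
q\le\limsup_n\langle a,m\rangle_n\le(2\varkappa_\theta-\varkappa_\theta^2Q)\,q+K_1q^{3/2}\le\big(1-(1-\varkappa)^2+d\big)q+K_1q^{3/2}.
\]
Thus, when $d\le(1-\varkappa)^2/2$, either $q=0$ or $q\ge q_*$, where $q_*>0$ does not depend on $\sigma$.

Suppose that no $\eta$ forces $q=0$. Then there is a sequence of pure states, possibly with different $\sigma$, for which $d\to0$ and $q\ge q_*$. Take one limit $(\sx,\sh,\sm,\sa)$ from each. We may assume that $\sigma$, $\theta$ and $q$ converge, and we use the same letters for their limits. Note that $Q\to1$. By convexity and lower semicontinuity of $W_1$, the pair
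\[
\big(\sx,\ \sh-\theta^2\xi'(Q)\sx\big)=\big(\sx,\ \sa-\gamma\sx+\sqrt\Gamma\,\sg\big)
\]
converges in law to $\pi_\sigma\otimes\mathcal N(0,\theta^2\xi'(1))$. Divide its characteristic function by that of the independent term $\sqrt\Gamma\,\sg$. It follows that $(\sx,\sa-\gamma\sx)$ converges to $\pi_\sigma\otimes\mathcal N(0,\gamma)$.

Since $\E\sx^2\le Q\to1$ and $\pi_\sigma$ has variance one, $\E\sx^2\to1$ and the variables $\sx^2$ are uniformly integrable. So are the variables $\sm^2$, by conditional Jensen. As $\sm=f_\sigma(\sa,\gamma)$, we conclude that $\E\sm^2\to\Psi_\sigma(\gamma)$.

In each state, Fatou's lemma gives $q\ge\E\sm^2$ and $Q-q\ge\E(\sx-\sm)^2=\E\sx^2-\E\sm^2$. Hence
\[
0\le q-\E\sm^2\le Q-\E\sx^2\to0.
\]
In the limit $q=\Psi_\sigma(\theta^2\xi'(q))$ with $q\in[q_*,1]$, which contradicts \eqref{eq:nofix}.

So $q=0$ for a suitable $\eta$. Then $H(m)/n\to0$, and Theorem~\ref{thm:tap}(i) gives $\nu(H)/n\to\theta\xi(Q)$. Since $e_\theta=H/n-\theta\xi(|x|_n^2)$ on $\{|x|_n^2<2\}$, it follows that $\nu(e_\theta)\to0$.
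\end{proof}

Compactness turns this into an inequality for all probability measures.

\begin{lemma}[Work is controlled by Fisher information]\label{lem:work}
For every $\sigma$ and $\varepsilon'>0$ there is $A<\infty$ such that, for all large $n$, all disorders in $\mathcal G_n$, all $\theta\le\beta$ and all $\nu$,
\[
\nu(|e_\theta|)\le\varepsilon'+K_0\,\nu(d_\theta>\eta)+A\,I_\theta(\nu)/n.
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $n\to\infty$, $A\to\infty$ and $\theta_n$ convergent. As $|e_\theta|\le K_0$, they satisfy $I_\theta(\nu)=o(n)$ and $\nu(S_n)\ge\varepsilon'/(2K_0)$, where
\[
S_n=\{d_\theta\le\eta,\ |e_\theta|\ge\varepsilon'/2\}\subset\{|x|_n^2\le3/2\}.
\]
Multiply $\nu$ by $\psi^2$, where $\psi=\chi(|x|_n^2)$, and normalise. The new Fisher information is at most $(2I_\theta(\nu)+8\sup|\nabla\psi|^2)/\nu(S_n)=o(n)$. So we obtain a state, and the mass of $S_n$ has not decreased.

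Apply Lemma~\ref{lem:pure} with the functions $d_\theta$ and $e_\theta$. In the resulting pure state, $d_\theta$ tends to a constant at most $\eta$, and $e_\theta$ tends to a constant of modulus at least $\varepsilon'/2$. This contradicts Lemma~\ref{lem:iso}.
\end{proof}

The mass far from equilibrium is controlled in turn by the free energy
\[
F_\theta(\nu)=\KL(\nu\|\pi)-\nu(V_\theta).
\]
We use the Gibbs variational inequality in the following form: for every set $\mathcal B$ and $\lambda>0$,
\begin{equation}\label{eq:dv}
\lambda\,\nu(\mathcal B)\le F_\theta(\nu)+\log\int(1+e^\lambda\one_{\mathcal B})\,e^{V_\theta}d\pi.
\end{equation}

\begin{lemma}[Cost of leaving equilibrium]\label{lem:cost}
There is $c>0$ such that for each $\sigma$, with probability tending to one, all $\theta\le\beta$ and all $\nu$ satisfy
\[
cn\,\nu(d_\theta>\eta)\le F_\theta(\nu)+3\log n.
\]
\end{lemma}

\begin{proof}
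Weight the joint law of the disorder and of $x\sim\pi$ by $e^{V_\theta(x)}$. This is a probability measure, the planted model, and $x$ still has law $\pi$. Given $x$ with $|x|_n^2<2$, the mean of $H(y)$ becomes $\theta n\,\xi(\langle x,y\rangle_n)$. Hence $\nabla V_\theta(x)$ is centred, and has the law of
\[
\theta\sqrt{\xi'(|x|_n^2)}\;\zeta+\theta\sqrt{\xi''(|x|_n^2)}\;\zeta_0\,x/\sqrt n,
\]
with independent standard Gaussians $\zeta\in\R^n$ and $\zeta_0\in\R$.

Write $x=\alpha s+\sigma\zeta'$, with independent signs $s_i$ and Gaussians $\zeta_i'$. The quantities $|\zeta|_n$, $|\zeta'|_n$, $\langle s,\zeta'\rangle_n$ and $\zeta_0/\sqrt n$ deviate from their limits by a fixed amount with exponentially small probability. The same holds in $W_1$ for the empirical law of $(s_i,\zeta_i',\zeta_i)$, by bounded differences and Gaussian concentration. None of these statements involves $\sigma$ or $\theta$. So for some $c>0$ and all large $n$,
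\[
\mathbf E\int\big(1+e^{cn}\one\{d_\theta>\eta/2\}\big)e^{V_\theta}d\pi\le2.
\]
By Markov's inequality, with probability $1-O(1/n)$ this integral is at most $n^2$ at all the points $\theta=j\beta/n$, $0\le j\le n$. On $\mathcal G_n$, both $V_\theta/n$ and $d_\theta$ are uniformly Lipschitz in $\theta$. So the integral with $\eta$ in place of $\eta/2$ is at most $n^3$ for every $\theta\le\beta$. Now apply \eqref{eq:dv}.
\end{proof}

The last two lemmas combine into a Gronwall inequality whose constant does not depend on the time horizon.

\begin{lemma}[Stability under slow heating and cooling]\label{lem:gron}
Fix $\sigma$ and $\varepsilon'>0$, and let $T\ge2\beta A$, with $A$ from Lemma~\ref{lem:work}. Let $(\nu_t,\theta_t)$ be the laws and inverse temperatures of either \eqref{eq:fwd} or \eqref{eq:rev}. With probability tending to one,
\[
F_{\theta_T}(\nu_T)+\frac12\int_0^TI_{\theta_t}(\nu_t)\,dt\le K_2\big(F_{\theta_0}(\nu_0)+3\log n+\varepsilon'n\big).
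\]
\end{lemma}

\begin{proof}
For fixed $n$, the density $u_t$ of $\nu_t$ with respect to $e^{V_{\theta_t}}\pi$ solves $\partial_tu_t=Lu_t-n\dot\theta_te_{\theta_t}u_t$, where $L$ is taken at $\theta_t$. It is bounded above and below, and is smooth with bounded derivatives for $t>0$. We may therefore differentiate:
\begin{equation}\label{eq:balance}
\frac d{dt}F_{\theta_t}(\nu_t)=-I_{\theta_t}(\nu_t)-n\,\dot\theta_t\,\nu_t(e_{\theta_t}).
\end{equation}
Put $y(t)=F_{\theta_t}(\nu_t)+3\log n$, which is nonnegative by Lemma~\ref{lem:cost}. Since $|\dot\theta_t|=\beta/T$, Lemmas~\ref{lem:work} and \ref{lem:cost} give
\[
y'(t)+\frac12I_{\theta_t}(\nu_t)\le\frac\beta T\Big(\varepsilon'n+\frac{K_0}c\,y(t)\Big).
\]
Gronwall's inequality proves the claim with $K_2=(1+\beta)e^{\beta K_0/c}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We treat the generative process first, because it supplies the lower bound on the partition function that the forward process requires.

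\begin{proof}
Let $\delta\in(0,1)$. On the cube take $\sigma=\min(\sigma_0,\delta/2)$. Put $\mathcal B=\{|x-\rho(x)|_n>\delta\}$. Cram\'er's theorem gives $\pi(\mathcal B)\le e^{-c'n}$ for some $c'\in(0,1)$ and all large $n$. On the cube this uses $\E(\sx-\operatorname{sign}\sx)^2\le2\sigma^2$ for $\sx\sim\pi_\sigma$. Choose $\varepsilon'=c'\delta$ and $T_0=2\beta A$. The statements below hold with probability tending to one, and the constants implicit in $O(\cdot)$ depend on none of $\delta$, $\sigma$ and $T$.

Define
\[
E(x)=V_\beta(\rho(x))-V_\beta(x),\qquad Z=\int e^{V_\beta\circ\rho}\,d\pi,
\]
so that $p_0=Z^{-1}e^{V_\beta+E}\pi$. On $\mathcal G_n$ we have $|V_\beta|=O(n)$ and $|\nabla V_\beta|=O(\sqrt n)$. Hence $|E|\le K_3n(\delta+\one_{\mathcal B})$. Since $\mathbf Ee^{V_\beta}=1$, Markov's inequality gives
\[
Z\le n,\qquad\int(1+e^{c'n}\one_{\mathcal B})\,e^{V_\beta}d\pi\le n.
\]

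\emph{The generative process.} Let $\widehat p$ be the law of $\widehat X_T$. As $F_0(\pi)=0$, Lemma~\ref{lem:gron} gives $F_\beta(\widehat p)\le2K_2c'\delta n$. By \eqref{eq:dv}, $\widehat p(\mathcal B)=O(\delta)$, and so $\widehat p(|E|)=O(\delta n)$. Therefore
\[
0\le\KL(\widehat p\,\|p_0)=F_\beta(\widehat p)-\widehat p(E)+\log Z\le O(\delta n)+\log Z.
\]
Together with $Z\le n$, this shows that
\begin{equation}\label{eq:Z}
|\log Z|=O(\delta n),\qquad\KL(\widehat\mu^\circ\|\mu^\circ)\le\KL(\widehat p\,\|p_0)=O(\delta n).
\end{equation}

\emph{The forward process.} Under $\pi$, the distance $|x-\rho(x)|$ is independent of $\rho(x)$. So $p_0(\mathcal B)=\pi(\mathcal B)$, and
\[
F_\beta(p_0)=p_0(E)-\log Z=O(\delta n).
\]
Now $F_0(p_T)=\KL(p_T\|\pi)$, and $I_{\theta_t}(p_t)$ is the integrand in \eqref{eq:score}. Lemma~\ref{lem:gron} thus bounds the left side of \eqref{eq:score} by $O(\delta n)$.

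\emph{Comparison of the two processes.} Let $\mathbb P$ be the law of $(X_t)_{t\le T}$ and $\mathbb Q$ the law of $(\widehat X_{T-t})_{t\le T}$. Crooks' identity \cite{Crooks,Neal} reads
\begin{equation}\label{eq:crooks}
\frac{d\mathbb P}{d\mathbb Q}=\frac{e^{\mathcal W}}Z,\qquad\mathcal W=E(X_0)+\frac{\beta n}T\int_0^Te_{\theta_t}(X_t)\,dt.
\end{equation}
For a piecewise constant schedule, the corresponding identity follows by applying reversibility on each piece. It passes to the limit because the drifts are Lipschitz and the work integrand is bounded and continuous. By \eqref{eq:crooks} and \eqref{eq:balance},
\begin{equation}\label{eq:path}
\KL(\mathbb P\|\mathbb Q)=F_\beta(p_0)+\frac{\beta n}T\int_0^Tp_t(e_{\theta_t})\,dt=\KL(p_T\|\pi)+\int_0^TI_{\theta_t}(p_t)\,dt=O(\delta n).
\end{equation}
Projecting onto $\rho(X_0)$ gives $\KL(\mu^\circ\|\widehat\mu^\circ)=O(\delta n)$. Taking $\delta$ small enough in terms of $\varepsilon$ completes the proof.
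\end{proof}

\section{Sampling in total variation}\label{sec:tv}

The quantity $\mathcal W$ in \eqref{eq:crooks} can be evaluated along a run of the generative process, read backwards in time. As in annealed importance sampling \cite{Neal}, it can be used to correct the output.

\begin{corollary}[Subexponential sampling below the dynamical threshold]
Let $0<\beta<\beta_d$ and $\kappa\in(0,1/2)$. There are $\sigma$ and $T$, independent of $n$, with the following property. Run \eqref{eq:rev} repeatedly, accept each run with probability $\min(1,e^{\mathcal W-\kappa n/2})$, and return $\rho(\widehat X_T)$ from the first accepted run. With probability tending to one over the disorder, the law of the output is within total variation distance $\kappa$ of $\mu^\circ$, and the expected number of runs is at most $e^{\kappa n}$.
\end{corollary}

\begin{proof}
By \eqref{eq:Z} and \eqref{eq:path}, we can arrange that $|\log Z|$ and $\KL(\mathbb P\|\mathbb Q)$ are both at most $\kappa^2n/8$. The negative part of $\log(d\mathbb P/d\mathbb Q)$ has $\mathbb P$-mean at most one. Hence $\E_{\mathbb P}\mathcal W^+\le\kappa^2n/4+1$, and $\mathbb P(\mathcal W>\kappa n/2)\le\kappa$ for large $n$.

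The unnormalised law of an accepted path is
\[
\min(1,e^{\mathcal W-\kappa n/2})\,\mathbb Q=Ze^{-\kappa n/2}\min(1,e^{\kappa n/2-\mathcal W})\,\mathbb P.
\]
After normalisation it dominates $\mathbb P$ on $\{\mathcal W\le\kappa n/2\}$, so it is within total variation distance $\kappa$ of $\mathbb P$. Its total mass, which is the acceptance probability, is at least $(1-\kappa)Ze^{-\kappa n/2}\ge e^{-\kappa n}$.
\end{proof}

\begin{remark}[Polynomial time]
Letting $\kappa\to0$ slowly gives vanishing total variation error with $e^{o(n)}$ runs. Whether polynomially many suffice throughout $\beta<\beta_d$ is not settled by our argument, which resolves Fisher information only at the scale $n$.
\end{remark}

\end{document}
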